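# The spectral HS-CD conjugate gradient method can converge arbitrarily slowly on a convex quadratic in two variables

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** Ghanbari, Ahmad, Alias and Askaripour proposed a spectral HS-CD conjugate gradient method with an Armijo-type line search and gave a global convergence theorem for it. We show that no rate of convergence can be added to that theorem. For the line search parameters of their experiments, there is an open set of strictly convex quadratics in two variables, with condition number below 3, on each of which the method converges more slowly than any prescribed null sequence from a suitable starting point. Every direction in these runs is a descent direction. Under two explicit inequalities on the parameters, we also construct quadratics with condition number arbitrarily close to 1 on which a random starting point needs infinitely many iterations in expectation to reach a small fixed tolerance. On the latter quadratics the claimed descent property fails for an open set of starting points.

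**KEYWORDS:** unconstrained optimization, inexact line search, lower bound, jamming

## INTRODUCTION

Conjugate gradient methods are popular in unconstrained optimization because they store only a few vectors. A new method is usually supported by a global convergence theorem, which says nothing about speed. We ask whether a rate can be added to the theorem of Ghanbari et al [1].

To minimize a smooth function $f:R^n\to R$, a spectral conjugate gradient method [2] generates

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_1=-g_1,\qquad d_k=-\theta_kg_k+\beta_kd_{k-1},\tag{1}$$

where $g_k=\nabla f(x_k)$. The Hestenes–Stiefel (HS) [3] and conjugate descent (CD) [4] parameters are

$$\beta_k^{\rm HS}=\frac{g_k^{\rm T}(g_k-g_{k-1})}{d_{k-1}^{\rm T}(g_k-g_{k-1})},\qquad \beta_k^{\rm CD}=-\frac{\|g_k\|^2}{g_{k-1}^{\rm T}d_{k-1}}.$$

Put $t_k=-g_k^{\rm T}d_{k-1}/g_{k-1}^{\rm T}d_{k-1}$. The modified Fletcher–Reeves (MFR) method of Zhang et al [5] can be written as $\theta_k=1+t_k$, $\beta_k=\beta_k^{\rm CD}$. Ref. 1 introduced two methods that switch on the sign of $t_k$. Both take $\theta_k=1+t_k$ and $\beta_k=\beta_k^{\rm HS}$ when $t_k>0$. Otherwise the spectral HS (SHS) method takes a scaled gradient direction, and the spectral HS-CD (SHS-CD) method uses the MFR formula above. Formula (3) of Ref. 1 omits $\theta_k$, but the algorithms there prescribe it and the proofs use (1), so we use (1).

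Several examples of slow convergence are known. With exact line searches on a convex quadratic, a wrong initial direction can reduce the conjugate gradient method to linear convergence [6, 7]. The closest earlier result is that of Powell [8]. He showed that the Fletcher–Reeves method jams on a quadratic in two variables: a direction nearly orthogonal to the gradient stays so. The bad direction has to be supplied from outside the quadratic region, and each run is still linearly convergent. Das Gupta et al [9] computed strongly convex examples on which conjugate gradient methods with exact line searches do no better than steepest descent over a few iterations. For BFGS, Chen [10] constructed a family of nonsmooth functions whose linear convergence factors tend to 1.

In this paper the objective is one fixed quadratic, the first direction is $-g_1$, and every step-size is the one prescribed by the algorithm. We prove the following results, in exact arithmetic.

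- For the parameters used in the experiments of Ref. 1, there is an open set of quadratics in two variables with this property: for every sequence $r_k\to0$, some run of SHS-CD has only descent directions, converges to the minimizer, and satisfies $f(x_k)-\min f\ge r_k$ for all $k$ (Theorem 3).
- Under condition (14) on the parameters, there are quadratics with condition number arbitrarily close to 1 on which SHS-CD, started at random, needs at least $N$ iterations to reach a fixed tolerance with probability at least $CN^{-1/2}$. On the same quadratics both methods can produce ascent directions, contrary to Theorem 1 of Ref. 1 (Theorem 2).
- On every strictly convex quadratic, all descent runs of SHS-CD converge, while those of SHS and MFR converge at uniform rates (Theorem 1). Thus it is the combination of the two branches that destroys the rate.

The HS branch can produce a direction arbitrarily close to orthogonal to the gradient, and the CD branch then jams as in Powell's example. Our main task is to show that the exit from one jam can be steered into another, arbitrarily longer one. A nested interval argument, as for Liouville numbers, then gives the slow run.

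We first state the algorithms and prove five lemmas. The three theorems follow, and we end with a numerical example.

## ALGORITHMS AND LEMMAS

**Assumption 1:** $f(x)=\frac12x^{\rm T}Ax$, where $A$ is symmetric positive definite with extreme eigenvalues $\mu\le L$.

This assumption holds throughout, and it implies both assumptions of Ref. 1. We write $f_k=f(x_k)$ and note that $2\mu f_k\le\|g_k\|^2\le2Lf_k$.

**Algorithm 1 (SHS)**

Step 1: Fix $\rho,\delta_1\in(0,1)$, $\delta_2>0$, $\epsilon\ge0$ and $x_1$. Set $k=1$.

Step 2: Stop if $\|g_k\|\le\epsilon$. Otherwise form $d_k$ by (1), with $(\theta_k,\beta_k)=(1+t_k,\beta_k^{\rm HS})$ if $t_k>0$ and $(1-t_k,0)$ if $t_k\le0$.

Step 3: Let $\alpha_k$ be the largest $\alpha\in\{1,\rho,\rho^2,\dots\}$ with

$$f(x_k+\alpha d_k)\le f_k+\delta_1\alpha g_k^{\rm T}d_k-\delta_2\alpha^2\|d_k\|^2.\tag{2}$$

Step 4: Form $x_{k+1}$ by (1), increase $k$ and go to Step 2.

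**Algorithm 2 (SHS-CD)** is the same, except that $(\theta_k,\beta_k)=(1+t_k,\beta_k^{\rm CD})$ if $t_k\le0$.

We take $\epsilon=0$ unless stated otherwise. If $d_k\ne0$ and $g_k^{\rm T}d_k\ge0$, then (2) has no positive solution, by convexity. A *descent run* is an infinite run with $g_k^{\rm T}d_k<0$ for all $k$. The experiments of Ref. 1 use

$$\rho=0.9,\qquad\delta_1=0.25,\qquad\delta_2=0.45.\tag{3}$$

A *state* is a pair $(g,d)$ with $g^{\rm T}d<0$. It is *normalized* if $g^{\rm T}d=-\|g\|^2$. Put

$$\lambda=\lambda(d)=\frac{d^{\rm T}Ad}{\|d\|^2},\qquad u=\frac d{|g^{\rm T}d|},\qquad P=\|g\|\|u\|\ge1,\qquad S(\lambda)=\frac{2(1-\delta_1)\lambda}{\lambda+2\delta_2}.$$

We call $\lambda$ the *curvature*. The *ratio* of a step-size $\alpha$ is its quotient by the exact step-size,

$$\sigma=1+t=\alpha\,\frac{d^{\rm T}Ad}{|g^{\rm T}d|}=\alpha\lambda P\frac{\|d\|}{\|g\|}.\tag{4}$$

For a normalized state, $\sigma=\alpha\lambda P^2$. A subscript $+$ denotes values after the step.

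**Lemma 1** *(a) Condition (2) is equivalent to $\sigma\le S(\lambda)$. Hence $\alpha=\rho^j$, $j\ge0$, is selected whenever $\rho S(\lambda)<\sigma\le S(\lambda)$. Moreover,*

$$f-f_+=\frac{1-t^2}{2\lambda\|u\|^2}.\tag{5}$$

*(b) If $\sigma>1$, both algorithms use the HS update, and if $\sigma\le1$, Algorithm 2 uses the CD update. These updates are, respectively,*

$$d_+=-\sigma g_++\frac{g_+^{\rm T}Ad}{d^{\rm T}Ad}\,d,\qquad d_+=-\sigma g_++\|g_+\|^2u.$$

*(c) For any $\sigma$, if $g_+\neq0$, the CD update gives a normalized state with*

$$u_+=u-\frac{\sigma g_+}{\|g_+\|^2},\qquad\|u_+\|^2=\|u\|^2+\frac{1-t^2}{\|g_+\|^2}.\tag{6}$$

*Proof:* Part (a) follows from $f_+-f=\alpha g^{\rm T}d+\frac12\alpha^2\lambda\|d\|^2$. Since $g_+=g+\alpha Ad$, we have $g_+^{\rm T}u=t$. This gives (b), and also $g_+^{\rm T}d_+=(t-\sigma)\|g_+\|^2=-\|g_+\|^2$ for the CD update. Dividing that update by $\|g_+\|^2$ and taking squared norms gives (6). □

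In the rest of this section $n=2$, $\tau=\operatorname{tr}A$ and $\Delta=\det A$. Suppose that $d$ is not an eigenvector. Its *frame* consists of $e=d/\|d\|$ and the unit normal $\nu$ with $\nu^{\rm T}Ae>0$. In this basis,

$$A=\begin{pmatrix}\lambda&\lambda w\\\lambda w&\lambda w^2+c\end{pmatrix},\qquad w>0,\qquad c=\frac\Delta\lambda,\qquad\lambda w^2=\tau-\lambda-c.\tag{7}$$

When $e$ turns towards $\nu$, the derivative of $\log\lambda$ with respect to the angle is $2w$.

Write $g=a(-e+p\nu)$ with $a>0$, so that $P^2=1+p^2$, and put $q=p+\sigma w$. Then $g_+=a(te+q\nu)$, and Lemma 1(b) becomes

$$\text{HS:}\quad d_+=a\big((qw-t^2)e-\sigma q\nu\big),\qquad g_+^{\rm T}d_+=-a^2(\sigma q^2-twq+t^3),\tag{8}$$

$$\text{CD:}\quad d_+=a\big((q^2-t)e-\sigma q\nu\big),\qquad p_+=q.\tag{9}$$

The last identity holds when the old and new frames have the same orientation, because (6) gives $\det(u_+,g_+)=\det(u,g_+)=q$.

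A pair $(g,d)$ of nonzero vectors is *tangent* if $g=-\|g\|\nu$ in the frame of $d$. Thus $g^{\rm T}d=0$, and nearby states have large negative $p$. We shall find tangent pairs near runs that terminate in two steps.

Call $(A_0,g_0)$ *terminating* if the data $\lambda_0,w_0,c_0$ of the direction $-g_0$ in (7) satisfy the following conditions:

- $1/\lambda_0$ and $1/c_0$ belong to $\{1,\rho,\rho^2,\dots\}$;
- $0<\lambda_0w_0^2<c_0$;
- $S(\lambda_0)$ and $S\big(c_0/(1+w_0^2)\big)$ lie in $(1,1/\rho)$.

For $A$ near $A_0$ and a state $\xi$ near $\xi_0=(g_0,-g_0)$, take the steps $1/\lambda_0$ and $1/c_0$, each followed by the HS update. Denote their ratios by $\sigma=1+t$ and $\sigma'=1+t'$, and the resulting pairs by $(g',d')$ and $(g'',d'')$. All of these are analytic in $(A,\xi)$.

**Lemma 2** *Let $(A_0,g_0)$ be terminating. Then $t=t'=0$ at $(A_0,\xi_0)$. On a neighbourhood of this point there is an analytic function $M>0$ such that $B=t-Mt'^2$ has the following properties.*

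*(a) At a point where $B=0$ and $t'>0$, the pair $(g'',d'')$ is tangent. Near such a point both algorithms take the two steps above, and $g''^{\rm T}d''$ is $B$ times a positive analytic function. As the point tends to $(A_0,\xi_0)$, we have $\lambda(d'')\to\lambda_0$ and $\|d''\|/\|g''\|\to w_0$.*

*(b) Let $\xi(\eta)$ be an analytic curve of normalized states with $\xi(0)=\xi_0$ and $B((1+\eta)A_0,\xi(\eta))=0$. Then $t'=2\eta+O(\eta^2)$.*

*(c) On the initial states $(g,-g)$, the derivative of $B$ with respect to the angle of $g$ is nonzero. In particular, there is a curve as in (b) that consists of initial states.*

*Proof:* By (7) and (8),

$$Ad'=-a\big(\lambda t(t+qw)(e+w\nu)+c\sigma q\nu\big).\tag{10}$$

Thus $Ad'=-cg'+O(t)$, and so $\sigma'=c/c_0+O(t)$. At $(A_0,\xi_0)$ we have $p=t=t'=0$ and $q=w$, and the frame data of $d'$ are

$$e'=\frac{we-\nu}{\sqrt{1+w^2}},\qquad\nu'=-\frac{e+w\nu}{\sqrt{1+w^2}},\qquad\lambda'=\frac c{1+w^2},\qquad w'=w.\tag{11}$$

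The two frames have opposite orientations. Taking determinants in the basis $(e,\nu)$ and using (10), we get

$$a'\lambda'\|d'\|(p'+w')=\det(g',Ad')=a^2t\big[\lambda(t+qw)(q-tw)-c\sigma q\big].$$

At $(A_0,\xi_0)$ the bracket equals $w_0(\lambda_0w_0^2-c_0)<0$. Hence $p'+w'=-tQ$ with $Q>0$ analytic, and $q'=p'+\sigma'w'=t'w'-tQ$.

Let $\omega$ and $\omega_-$ be the roots of $\sigma'X^2-w'X+t'=0$ near $w_0$ and $0$, respectively. They are analytic, and $w'-\omega=t'(\omega+1/\omega)$. Put $M=(\omega+1/\omega)/Q$. Then $q'-\omega t'=-QB$, and (8) gives

$$g''^{\rm T}d''=a'^2\sigma'Q\,(q'-\omega_-t')\,B.$$

Suppose that $B=0$ and $t'>0$. Then $t>0$ and $q'-\omega_-t'=(\omega-\omega_-)t'>0$. By Lemma 1 and (11), both steps are selected and both are followed by the HS update. Also,

$$g''=a't'(e'+\omega\nu'),\qquad d''=a't'\sigma'\omega(\omega e'-\nu').$$

These vectors are orthogonal. By (11), their directions tend to $-\nu$ and $e$ as the point tends to $(A_0,\xi_0)$. This proves (a).

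For a normalized state, $1+t=\lambda(1+p^2)/\lambda_0$. Therefore

$$1+t'=\frac{\det A}{\det A_0}(1+p^2)+O(t).$$

Along the curve in (b), $p$ and $t'$ are $O(\eta)$, and $t=Mt'^2=O(\eta^2)$. This proves (b).

At $(A_0,\xi_0)$ we have ${\rm d}B={\rm d}t={\rm d}\lambda/\lambda_0$ on normalized states. The angular derivative is therefore $\pm2w_0\ne0$, and the implicit function theorem gives (c). □

We next describe a jam. The algorithms are invariant under orthogonal changes of variables, so let $A=\operatorname{diag}(\mu,L)$. They also commute with multiplication of a state by a nonzero scalar and with reflection in a coordinate axis. We identify states related in these ways.

Let $z=(\ell,s)$, with $\mu<\exp\ell<L$ and $s>0$. For small $h>0$, let $X_h(z)$ be the normalized state with

$$\log\lambda=\ell,\qquad p=-b/h,\qquad b=\sqrt{\rho s/\lambda-h^2}.$$

At this state the step $h^2$ has ratio $\rho s$, and the step $h^2/\rho$ has ratio $s$.

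**Lemma 3** *For $z$ in a compact set and $h$ small, the step $h^2$ followed by the CD update takes $X_h(z)$ to $X_h(z+hV(z,h))$. The function $V$ is analytic through $h=0$, and*

$$V(z,0)=\big(\sqrt s\,W(\ell),\,0\big),\qquad W=2\sqrt{\rho\lambda w^2}.$$

*Proof:* Here $\sigma=\rho s=\lambda(b^2+h^2)$. By (9), $b_+=b-h\sigma w$, and the direction turns towards $\nu$ through the angle

$$\arctan\frac{h\sigma b_+}{b_+^2-h^2t}=\frac{h\sigma}b+O(h^2).$$

The map is thus analytic, and it is the identity at $h=0$. To first order, $\log\lambda$ increases by $2hw\sigma/b$ and $\log b^2$ decreases by the same amount. Hence $s_+=s+O(h^2)$. Finally, $\sigma/b=\sqrt{\rho s\lambda}$ at $h=0$. □

From now until the end of this section, the parameters are those of (3). Then $S(\lambda)=1.5\lambda/(\lambda+0.9)$, which lies in $(1,1/\rho)$ exactly when $1.8<\lambda<18/7$. The jam ends when the longer step $h^2/\rho$ passes (2), that is, when

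$$E(z):=\ell-\log\frac{0.9s}{1.5-s}\ge0.$$

Apply this longer step and the HS update to $X_h(z)$, and divide the result by $aq$. By (8), we obtain

$$g=\nu+\frac tq\,e,\qquad d=\Big(w-\frac{t^2}q\Big)e-s\nu,\qquad t=s-1,\qquad\frac1q=\frac h{hsw-b}.\tag{12}$$

Let $\Psi(A,z,h)$ be the normalized state obtained from (12) by the step $\rho^9$ and the CD update. It is analytic through $h=0$. We now choose the matrix so that this state lies in the region covered by Lemma 2. Put $\Lambda=\rho^{-6}\approx1.88168$.

**Lemma 4** *There are a diagonal matrix $A_0$ with condition number below 3 and a point $z_0=(\ell_0,s_0)$ with the following properties.*

*(a) $E(z_0)=0$, $1.04<s_0<1.05$ and $2.05<\exp\ell_0<2.07$. Also $0.5<\tau-\lambda-\Delta/\lambda<0.6$ for all $\lambda\in[1.87,2.08]$.*

*(b) At $(A_0,z_0,0)$, the direction in (12) has curvature $\Lambda$, and the step $\rho^9$ has ratio in $(\rho S(\Lambda),1)$. Moreover $\Psi=(g_0,-g_0)$, where $(A_0,g_0)$ is terminating and $\lambda_0=\Lambda$.*

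*(c) Put $G(A,z,h)=B(A,\Psi(A,z,h))$. At $(A_0,z_0,0)$, the gradient $\nabla_zG$ is a nonzero multiple of $(1,-m_G)$, and $\nabla E=(1,-m_E)$, where $2.1<m_G<2.6$ and $3.1<m_E<3.2$.*

*Proof:* Put $\Delta=\rho^{-15}\approx4.85694$. For $t\in[0.043,0.044]$, define

$$s=1+t,\quad\lambda=\frac{0.9s}{1.5-s},\quad c=\frac\Delta\lambda,\quad w^2=\frac{s^2(c-\Lambda)}{\Lambda-\lambda t^2},\quad\tau=\lambda+\lambda w^2+c.$$

**Table 1** Values at the endpoints, rounded to five decimals.

| $t$ | $\lambda$ | $c$ | $w^2$ | $\tau$ | $c+t\tau+\lambda t^2$ |
|---|---|---|---|---|---|
| 0.043 | 2.05405 | 2.36457 | 0.27974 | 4.99321 | 2.58307 |
| 0.044 | 2.06053 | 2.35713 | 0.27599 | 4.98634 | 2.58052 |

Since $\rho^{-9}\approx2.58117$, Table 1 shows that $c+t\tau+\lambda t^2=\rho^{-9}$ for some $t$ in the interval. Fix this $t$. Let $A_0$ be the diagonal form of (7), and let $z_0=(\log\lambda,s)$. Bounding each factor over the interval gives

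$$2.054<\lambda<2.061,\quad2.357<c<2.365,\quad0.275<w^2<0.281,\quad4.97<\tau<5.01.\tag{13}$$

Hence $\tau^2/\Delta<16/3$, which means that $L/\mu<3$. On $[1.87,2.08]$ the function $\lambda\mapsto\lambda+\Delta/\lambda$ lies between 4.41 and 4.47. This proves (a).

At $h=0$, the state (12) is $g=\nu$, $d=we-s\nu$. By (7), $Ad=-\lambda t\,d-(c+t\tau+\lambda t^2)\nu$. The step $\alpha=\rho^9$ therefore gives

$$g_+=-\alpha\lambda t\,d+R\nu,\qquad R=1-\alpha(c+t\tau+\lambda t^2).$$

Also by (7), $\lambda(d)-\Lambda=H(\ell,s)/(w^2+s^2)$, where

$$H(\ell,s)=\lambda w^2(s-1)^2+cs^2-\Lambda(w^2+s^2).$$

By construction, $R=H=0$ at $z_0$. The ratio of the step is $\hat\sigma=\alpha\Lambda(w^2+s^2)/s\in(0.95,0.96)$, whereas $\rho S(\Lambda)<0.92$.

Since $g_+$ is parallel to $d$ and the new state is normalized, $d_+=-g_+=\alpha\lambda t\,d$. This direction has $\lambda_0=\rho^{-6}$ and $c_0=\rho^{-9}$. By (a), $\lambda_0w_0^2\in(0.5,0.6)$, so $c_0/(1+w_0^2)\in(1.9,2.1)$. This proves (b).

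For (c), keep $A_0$ fixed and let $z$ vary, so that $\lambda,c,w$ are functions of $\ell$ by (7). The CD direction has the form $Yd-\hat\sigma R\nu$, where $Y$ is analytic and equals $\alpha\lambda t$ at $z_0$. It is thus parallel to $we-\tilde s\nu$, with $\tilde s=s+\hat\sigma R/Y$. At $z_0$, with $K=\hat\sigma/(\lambda t)$,

$${\rm d}\tilde s={\rm d}s+K\big[(c-\lambda t^2)\,{\rm d}\ell-(\tau+2\lambda t)\,{\rm d}s\big].$$

By the last paragraph of the proof of Lemma 2, ${\rm d}G={\rm d}\lambda(d_+)/\Lambda$. This is a positive multiple of $H_\ell\,{\rm d}\ell+H_s\,{\rm d}\tilde s$. From (13), $10.4<K<10.9$ and

$$H_s=2\lambda w^2t+2s(c-\Lambda)\in(1,1.1),$$

$$H_\ell=(c-\lambda)t^2-cs^2+\Lambda(\tau-2c)/\lambda\in(-2.4,-2.2).$$

Consequently,

$$m_G=\frac{K(\tau+2\lambda t)-1}{K(c-\lambda t^2)+H_\ell/H_s},$$

where the numerator lies in $(52,56)$ and the denominator in $(22,24)$. Finally, $m_E=1/s+1/(1.5-s)\in(3.1,3.2)$. □

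Since $m_G\ne m_E$, the equations $G(A,z,0)=E(z)=0$ have an analytic solution $z^*(A)=(\ell^*,s^*)$ near $z_0$. By Lemma 2(c), there is also an initial state with $B=0$ that depends analytically on $A$. By Lemma 2(b), $t'>0$ at both solutions when $A=(1+\eta)A_0$ and $\eta>0$ is small. By continuity, there is a nonempty open set $\mathcal U$ of diagonal matrices near $A_0$, with $L/\mu<3$, on which

- both solutions have $t'>0$ and give tangent pairs with curvature in $(1.88,1.89)$;
- the conclusions of Lemma 4(a) and (c) hold at $(A,z^*(A),0)$;
- near $(z^*(A),0)$, Algorithm 2 selects the step $\rho^9$ and the CD update at the state (12).

Fix $A\in\mathcal U$, write $G(z,h)$ for $G(A,z,h)$, and run Algorithm 2 from $x_1=(\cos\phi,\sin\phi)^{\rm T}$. Call a bounded open interval $I$ *critical of order $k$* if

- $d_1,\dots,d_k$ are descent directions for all $\phi\in I$, and
- $(g_k,d_k)$ extends analytically across one endpoint of $I$, where it is a tangent pair with curvature in $(1.88,1.89)$.

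By Lemma 2 and the choice of $\mathcal U$, there is a critical interval of order 3.

**Lemma 5** *There is $\vartheta\in(0,\frac12)$, depending only on $A$, with the following property. For every critical interval $I$ of order $k$ and every $N$, there is a critical interval $I'$ of order $k'\ge k+N$ whose closure lies in $I$ and on which*

$$\vartheta f_k\le f_{k'}\le(1-\vartheta)f_k.$$

*Proof:* We follow the run into a jam, along it, and out of it.

*Entry.* Let $\bar\phi$ be the distinguished endpoint of $I$, and let $\bar\lambda=\exp\bar\ell$ be the curvature there. The function $1/P_k$ is positive on $I$ and extends analytically to $\bar\phi$, with a zero of some finite order $m$. Hence $P_k^{-1/m}$ extends to an analytic coordinate near $\bar\phi$.

Let $J$ be a small closed interval centred at $s^*$, and let $h=\rho^{i/2}$ with $i$ a large integer. For $y\in J$, define $\phi_h(y)\in I$ near $\bar\phi$ by

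$$P_k=h^{-1}\sqrt{\rho y/\bar\lambda}.$$

Then $\phi_h$ has nonzero derivative, and $\phi_h\to\bar\phi$ in $C^1(J)$ as $h\to0$.

By (4), a step $\alpha$ at iteration $k$ has ratio $(\alpha/h)\Gamma_h(y)$, where $\Gamma_h\to\Gamma\sqrt y$ in $C^1(J)$ for a constant $\Gamma>0$. Since $1<S(\bar\lambda)<1.02<\rho^{-1/2}$, there is an integer $i_0$ with

$$\rho S(\bar\lambda)<\rho^{i_0/2}\,\Gamma\sqrt{s^*}<1.$$

We use only $i\equiv i_0\pmod2$. For $J$ small and $i$ large, the step $\rho^{(i+i_0)/2}$ and the CD update are then selected for all $y\in J$. Tangency gives $p_k<0$. By (9), the direction turns through an angle that is $O(h)$ in $C^1(J)$, and

$$-hp_{k+1}=\sqrt{\rho y/\bar\lambda-h^2}-h\sigma w.$$

Thus state $k+1$ is $X_h(z^0(y))$, where $z^0(y)\to(\bar\ell,y)$ in $C^1(J)$.

*Drift.* Define $z^{j+1}=z^j+hV(z^j,h)$, ignoring the line search for the moment. By Lemma 3, the flow of $V(\cdot,0)$ from $(\bar\ell,y)$ is $Z(T,y)=(\ell(T,y),y)$, where

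$$\int_{\bar\ell}^{\ell(T,y)}\frac{{\rm d}\ell}{W(\ell)}=T\sqrt y.$$

There is $T^*>0$ with $Z(T^*,s^*)=z^*$. At this point $\partial_TZ=(v,0)$ with $v>0$, and $\partial_yZ=(m_0,1)$. By Lemma 4(a),

$$0<m_0=\frac{W(\ell^*)}{2s^*}\int_{\bar\ell}^{\ell^*}\frac{{\rm d}\ell}{W(\ell)}<\frac{\sqrt{1.2}}2\log\frac{2.07}{1.88}<0.1.$$

Together with Lemma 4(c), this gives

$$0<\chi:=\frac{m_E-m_G}{m_G-m_0}<1.$$

The pair $(z^j,\partial_yz^j)$ obeys a smooth, consistent one-step scheme for the flow and its variational equation. The discrete Gronwall inequality therefore gives $z^j-Z(jh,\cdot)\to0$ in $C^1(J)$. The convergence is uniform for $jh\le T^*+\zeta$, if $\zeta>0$ is small.

*Exit.* We must find $y$ such that $G=0$ at the first index where $E\geq0$. This index jumps as $y$ varies, so the intermediate value theorem alone does not suffice. We solve $G=0$ for each index and then choose the index.

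Since $m_0\ne m_G$, the function $y\mapsto G(Z(T^*,y),0)$ has a simple zero at $s^*$. Take $J$, then $\zeta$, and then $h$ small. For each $j$ with $|jh-T^*|\le\zeta$, the function $y\mapsto G(z^j(y),h)$ has a unique zero $y_j$ in $J$, and this zero is simple and interior. Put $\pi_j=z^j(y_j)$ and $D=y_{j+1}-y_j$.

In the next two displays, $o(1)$ tends to zero uniformly in $j$ when first $h\to0$ and then $\zeta\to0$. Inserting the point $z^j(y_{j+1})$, we find

$$\pi_{j+1}-\pi_j=(hv+m_0D,\,D)+o(1)(h+|D|).$$

Both points lie on $G(\cdot,h)=0$, whose normal is close to $(1,-m_G)$. Hence

$$D=\frac{hv(1+o(1))}{m_G-m_0},\qquad E(\pi_{j+1})-E(\pi_j)=-hv(\chi+o(1)).$$

Fix $\zeta$ so small that, for all small $h$, each decrement of $E(\pi_j)$ lies between $hv\chi/2$ and $hv(1+\chi)/2$. At the index $\lfloor T^*/h\rfloor$, the value $E(\pi_j)$ tends to $E(z^*)=0$. Hence $E(\pi_j)$ changes sign within the range of indices.

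From now on let $j$ be the last index with $E(\pi_j)>0$. As $h\to0$, we have $jh\to T^*$ and $\pi_j\to z^*$, and

$$0<E(\pi_j)\le hv(1+\chi)/2.$$

Along the orbit $z^0(y_j),\dots,z^j(y_j)$, each step increases $E$ by $h\sqrt s\,W(\ell)+O(h^2)>0$. The last increase is asymptotic to $hv$, so it exceeds $E(\pi_j)$, because $\chi<1$. Therefore $E<0$ at all earlier points of this orbit.

At those earlier points, $\rho S(\lambda)<\rho s<1<S(\lambda)$. So Algorithm 2, started at the angle $\phi_h(y_j)$, does select the step $h^2$ and the CD update. At $\pi_j$ we have $\rho S(\lambda)<1<s<S(\lambda)$, so it selects $h^2/\rho$ and the HS update. It then reaches $\Psi(A,\pi_j,h)$, where $B=0$ and $t'>0$.

By Lemma 2(a), the pair with index $k'=k+j+5$ is tangent, and for small $h$ its curvature lies in $(1.88,1.89)$. All the selection inequalities are strict, so the same steps are taken for $\phi$ near $\phi_h(y_j)$. Thus $(g_{k'},d_{k'})$ is analytic there, and $g_{k'}^{\rm T}d_{k'}$ has a simple zero. Let $I'$ be a short interval adjacent to this zero on the side where $g_{k'}^{\rm T}d_{k'}<0$. It is critical, its closure lies in $I$, and $k'\to\infty$ as $h\to0$.

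By (5), each of the $O(1/h)$ steps from $x_k$ to $x_{k+j+2}$ lowers $f$ by a relative amount $O(P^{-2})=O(h^2)$. Hence $f_{k+j+2}/f_k\to1$. The quotient $f_{k'}/f_{k+j+2}$ tends to its value at $(z^*,0)$, which depends only on $A$. This value lies in $(0,1)$, since the three steps decrease $f$ and $g''\ne0$. Taking $h$ small and $I'$ short completes the proof. □

## CONVERGENCE PROPERTIES

We first record what can be guaranteed. The proof adapts the standard estimate of $\|u_k\|^2$ used in Refs. 1, 5 and 11. Below, $C$ denotes positive constants that depend only on $A$ and the parameters.

**Theorem 1** *Under Assumption 1, in any dimension and for any parameters, every descent run of Algorithm 2 converges to the minimizer. Moreover, there is $\gamma\in(0,1)$, independent of $x_1$, such that descent runs of Algorithm 1 satisfy $f_{k+2}\le(1-\gamma)f_k$, and the MFR method with the line search (2) satisfies $f_k\le k^{-\gamma}f_1$.*

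*Proof:* By Lemma 1(a), either $\alpha_k=1$ or its ratio exceeds $\rho S(\mu)$. So (2) gives $f_k-f_{k+1}\ge C\min\{|g_k^{\rm T}d_k|,\|u_k\|^{-2}\}$. Since $P_k\ge1$,

$$f_k-f_{k+1}\ge C\|u_k\|^{-2}\quad\text{whenever }g_k^{\rm T}d_k\le-\|g_k\|^2.\tag{$*$}$$

After an HS update with ratio $\sigma=1+t\in(1,2)$, we have $\|d_k\|\le(2+L/\mu)\|g_k\|$ and

$$g_k^{\rm T}d_k=-\sigma\|g_k\|^2+\frac t\sigma\,g_k^{\rm T}(g_k-g_{k-1}).$$

If $\|g_k-g_{k-1}\|\le\|g_k\|$, it follows that $g_k^{\rm T}d_k\le-\|g_k\|^2$ and $\|u_k\|\le C/\|g_k\|$. These two bounds always hold in the other branch of Algorithm 1. If instead $\|g_k-g_{k-1}\|>\|g_k\|$, then (2) gives $f_{k-1}-f_k\ge\delta_2\|g_k\|^2/L^2$. In all cases Algorithm 1 satisfies $f_{k-1}-f_{k+1}\ge C\|g_k\|^2\ge2\mu Cf_{k+1}$, which gives its rate.

For MFR, (6) gives $\|u_k\|^2\le\sum_{i\le k}\|g_i\|^{-2}\le k/(2\mu f_k)$. By $(*)$, $f_{k+1}\le(1-\gamma/k)f_k$ for some $\gamma\in(0,1)$, and the rate follows.

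Suppose that a descent run of Algorithm 2 has $\inf f_k>0$. By (2), $x_{k+1}-x_k\to0$, so $\|g_k-g_{k-1}\|\le\|g_k\|$ for large $k$. For these $k$, both branches give $g_k^{\rm T}d_k\le-\|g_k\|^2$ and $\|u_k\|^2\le\|u_{k-1}\|^2+O(1)$. Thus $\|u_k\|^2=O(k)$, and $(*)$ makes $\sum(f_k-f_{k+1})$ diverge. This is a contradiction. □

The first lower bound assumes

$$\delta_1<\tfrac12,\qquad2\rho(1-\delta_1)<1+2\delta_2.\tag{14}$$

The parameters (3) satisfy both inequalities.

**Theorem 2** *Suppose that (14) holds, and let $\kappa>1$. There are a positive definite $2\times2$ matrix $A$ with $L/\mu<\kappa$ and constants $C,\epsilon_0>0$ with the following properties.*

*(a) For a nonempty open set of starting points, both algorithms give $g_3^{\rm T}d_3>0$.*

*(b) Let $x_1$ be uniformly distributed on the unit circle. For every $N\ge1$, with probability at least $CN^{-1/2}$, Algorithm 2 satisfies $g_k^{\rm T}d_k<0$ and $\|g_k\|>\epsilon_0$ for all $k\le N$.*

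*Hence, for any tolerance $\epsilon\le\epsilon_0$, the expected number of iterations of Algorithm 2 is infinite, however non-descent directions are handled.*

*Proof:* Condition (14) says that $\sup S>1$ and $S(1)<1/\rho$. Let $\Lambda$ now be the least of $1,\rho^{-1},\rho^{-2},\dots$ with $S(\Lambda)>1$. Since $S(\lambda/\rho)<S(\lambda)/\rho$, we have $S(\Lambda)<1/\rho$. Fix $\bar\sigma\in(\rho S(\Lambda),1)$, and choose $\gamma\in(1,\kappa)$ so close to 1 that

$$\rho S(\gamma\Lambda)<\gamma^{-5}\bar\sigma<\gamma^5\bar\sigma<1<S(\Lambda/\gamma).\tag{15}$$

Let $A_0$ be the matrix (7) with $\lambda=c=\Lambda$ and $w=w_0=\sqrt{\bar\sigma}\rho^m$, and let $g_0=(-1,0)^{\rm T}$. For a large integer $m$ this pair is terminating. Take $A=(1+\eta)A_0$, with $m$ large and then $\eta>0$ small, so that $\Lambda/\gamma<\mu<L<\gamma\Lambda$ and $L/\mu<\gamma$.

By Lemma 2, $g_3^{\rm T}d_3$ has a simple zero at some starting angle $\phi^*$, where $g_3\ne0$. This proves (a). By taking $\eta$ small, we also ensure that $\|d_3\|/\|g_3\|$ is within a factor $\gamma$ of $w_0$ near $\phi^*$.

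Since $1/P_3$ has a simple zero at $\phi^*$, for large $i$ the angles on the descent side with

$$\sqrt{\bar\sigma}\rho^{-i}\le P_3\le\gamma\sqrt{\bar\sigma}\rho^{-i}$$

include an interval of length at least $C\rho^i$ near $\phi^*$. Consider such an angle. By (4), the step $\rho^{i-m}/\Lambda$ at iteration 3 has ratio within a factor $\gamma^3$ of $\bar\sigma$. By (15), it is selected and followed by the CD update.

Suppose that iterations $3,\dots,k-1$ have used the CD update. By (6), $\|u\|$ has not decreased, so (5) and (6) give

$$\frac{f_k}{f_3}\ge1-\frac{\gamma k}{P_3^2},\qquad1\le\frac{\|u_k\|^2}{\|u_3\|^2}\le1+\frac{\gamma k}{P_3^2}\,\frac{f_3}{f_k}.$$

If $k\le(\gamma-1)\gamma^{-2}P_3^2$, then $f_k\ge f_3/\gamma$ and $\|u_k\|^2\le\gamma\|u_3\|^2$. Hence $P_k^2$ is within a factor $\gamma^2$ of $P_3^2$. The state is normalized, so the step $\rho^{2i}/\Lambda$ has ratio within a factor $\gamma^5$ of $\bar\sigma$. By (15), it is selected and followed by the CD update.

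By induction, the first $C\rho^{-2i}$ directions are descent directions, and $\|g_k\|^2\ge2\mu f_3/\gamma$ for these indices. Since $f_3$ is bounded away from zero near $\phi^*$, (b) follows. Summing over $N$ gives the last assertion. □

We now prove the main result. The quadratic in it does not depend on the prescribed sequence.

**Theorem 3** *Let the parameters be those of (3). There is a nonempty open set of positive definite $2\times2$ matrices $A$, with $L/\mu<3$, for which the following holds. For every positive sequence $r_k\to0$, there is a starting point from which Algorithm 2 generates a descent run with $x_k\to0$ and*

$$f(x_k)\ge r_k\qquad\text{for all }k\ge1.$$

*If the inequality is required only for all large $k$, the starting point can be taken on the unit circle.*

*Proof:* Take the matrices orthogonally similar to those in $\mathcal U$. It suffices to treat $A\in\mathcal U$. Let $I_0$ be a critical interval of order $k_0=3$, so short that $f_3\ge F$ on it for some $F>0$.

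By Lemma 5, we can choose successively critical intervals $I_m$ of increasing orders $k_m$, with $\overline{I_m}\subset I_{m-1}$, such that

$$r_k\le\vartheta^{m+1}F\qquad\text{for all }k\ge k_m,\ m\ge1.$$

The nested compact intervals $\overline{I_m}$ have a common point, which lies in every $I_m$. The run from this angle is a descent run, and Lemma 5 gives

$$\vartheta^mF\le f_{k_m}\le(1-\vartheta)^mf_3.$$

Since $f_k$ decreases, $x_k\to0$. For $m\ge1$ and $k_m\le k\le k_{m+1}$,

$$f_k\ge f_{k_{m+1}}\ge\vartheta^{m+1}F\ge r_k.$$

Multiplying $x_1$ by a constant multiplies every iterate by that constant. A large multiple therefore satisfies the finitely many remaining inequalities as well. □

**Remark 1** The runs in Theorem 3 contain only descent directions. Restarting whenever $g_k^{\rm T}d_k\ge0$ therefore leaves them unchanged. By Theorem 1, arbitrarily slow convergence cannot be strengthened to nonconvergence of a descent run on a strictly convex quadratic.

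## NUMERICAL EXAMPLE

The loss of descent behind our constructions can be checked on a calculator. Take the parameters (3), $A=\operatorname{diag}(1.4,3.5)$ and $x_1=(32,7)^{\rm T}$. Both algorithms select $\alpha_1=\rho^6$ and $\alpha_2=\rho^9$, with ratios about 1.00095 and 1.00982, and both use the HS update twice. One finds

$$g_2\approx(11.4680,-21.0711)^{\rm T},\quad d_2\approx(-21.4007,15.6651)^{\rm T},\quad g_3\approx(-0.1395,0.1704)^{\rm T},$$

and $g_3^{\rm T}d_3\approx0.0020>0$. The error in Ref. 1 is in the last equality of its formula (20), where two terms that do not cancel are dropped. This example is not used in the proofs.

## CONCLUSIONS

With the parameters of Ref. 1, the spectral HS-CD method has no rate of convergence on certain well-conditioned quadratics in two variables. This remains true if the constant in the rate may depend on the starting point and only descent runs are considered. Under the wider condition (14), its expected iteration count from a random start can be infinite. We have not determined whether Theorem 3 holds for all parameters satisfying (14), or whether the exponent $1/2$ in Theorem 2 is sharp.
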